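\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\setlist[enumerate]{label=\textnormal{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\Acal}{{\mathcal A}}
\newcommand{\Ccal}{{\mathcal C}}
\newcommand{\Dcal}{{\mathcal D}}
\newcommand{\Ecal}{{\mathcal E}}
\newcommand{\Kcal}{{\mathcal K}}
\newcommand{\Lcal}{{\mathcal L}}
\newcommand{\Mcal}{{\mathcal M}}
\newcommand{\Pcal}{{\mathcal P}}
\newcommand{\Rcal}{{\mathcal R}}
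\newcommand{\Scal}{{\mathcal S}}
\newcommand{\Ucal}{{\mathcal U}}
\newcommand{\Wcal}{{\mathcal W}}
\newcommand{\Xcal}{{\mathcal X}}
\newcommand{\on}{^{\otimes n}}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{Testing hypotheses generated by constraints\\ from i.i.d.\ samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Larsson, Ramdas, and Ruf described all e-variables for one observation from a hypothesis generated by measurable constraints. They left open the case of $n$ i.i.d.\ observations, and the case of infinitely many constraints whose expectations may equal $-\infty$. We prove a representation theorem that covers both cases and contains theirs. Like theirs, it places no restriction on the sample space or on the constraints. It says that the e-variables are the limits of functions whose U-statistic, on a longer sample, is at most one plus the gain from leave-one-out bets on the constraints. For finitely many constraints the limit can be replaced by an explicit inequality, in which one mixture of product e-variables bounds the U-statistics of all truncated e-variables. For countably many constraints on a standard Borel space, iterated increasing limits suffice. We also describe the $n$-sample e-variables of an arbitrary convex hypothesis in terms of products of its one-sample e-variables.
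\end{abstract}

\section{Introduction}

Let $\Pcal$ be a set of probability measures on a measurable space $\Xcal$. We observe $X_1,\ldots,X_n$, and the null hypothesis is that they are independent with a common distribution in $\Pcal$. The e-variables for this hypothesis form the set
\[
\Ecal_n=\left\{\text{measurable } h\colon\Xcal^n\to[0,\infty] \text{ with } \int h\,d\mu\on\le 1\text{ for all }\mu\in\Pcal\right\}.
\]
A $[0,1]$-valued function $\varphi$ is a level-$\alpha$ test exactly when $\varphi/\alpha\in\Ecal_n$, so describing $\Ecal_n$ also describes the valid tests. These sets further determine the optimal rates of sequential tests for i.i.d.\ data; see \citet{DS}.

Suppose $\Pcal$ consists of the distributions under which every function in a given set $\Phi$ is integrable with nonpositive mean. The main theorem of \citet[Theorem~2.2]{LRR} identifies $\Ecal_1$. Up to negligible sets, its elements are the nonnegative functions $1+f$, where $f$ is a weak limit of functions dominated by conic combinations of $\Phi$. That paper poses two problems about the scope of this theorem. Its Section~10 asks for a description of $\Ecal_n$ when $n\ge2$. The theorem does not apply there, since $\{\mu\on\colon\mu\in\Pcal\}$ is not convex, and mixtures of products of elements of $\Ecal_1$ miss some e-variables even when there are no constraints. Its Section~9 asks for the e-variables of the \emph{relaxed} hypothesis, in which means may equal $-\infty$, when $\Phi$ is infinite.

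In this paper we answer both questions with one theorem. Write $U_Nf$ for the U-statistic with kernel $f\colon\Xcal^n\to\R$ on a sample of size $N\ge n$, and $x_{-j}$ for that sample without its $j$th entry. Suppose that
\begin{equation}\label{eq_cert}
U_Nf(x)\le\frac1N\sum_{j=1}^N\sum_{i=1}^d\pi_i(x_{-j})\,g_i(x_j),\qquad x\in\Xcal^N,
\end{equation}
for some $g_1,\ldots,g_d\in\Phi$ and bounded $\pi_i\ge0$. The right-hand side is the gain from betting on each observation after seeing all the others, so $f$ has nonpositive mean under the null. We show that every function with nonpositive mean under the null is a limit of such $f$. For $n=N=1$, inequality \eqref{eq_cert} is domination by a conic combination of constraints, and we recover the theorem of \citet{LRR}. The extra $N-n$ observations appear only in the certificate and need not be collected.

Other work on e-variables for constrained hypotheses concerns one observation or conditional constraints. \citet{C24} treats finitely many continuous constraints, and \citet{WR} treat the countably many constraints that express monotonicity and unimodality. \citet{C26} shows that, for finite-dimensional constraints on \emph{conditional} means, every e-process is dominated by a predictable product of one-step e-variables. The i.i.d.\ hypothesis is smaller and has more e-variables.

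Our theorem belongs to the family of positivity certificates that goes back to \citet{Polya} and includes \citet{Handelman}. For finite $\Xcal$ and no constraints, \eqref{eq_cert} is P\'olya's certificate. \citet{KV} extend that certificate to continuous kernels of two variables on a compact subset of Euclidean space, and \citet{KMV} give sums-of-squares certificates for polynomials in the moments of a measure. The dual statements are de Finetti theorems with constraints, which are known for finite-dimensional state spaces \citep{BBFS,ZKSP}. From that literature, and from \citet{BGK}, we borrow the idea of producing approximately independent observations by conditioning on other observations.

In our setting de Finetti's theorem cannot simply be quoted. It fails on general measurable spaces \citep{DuF}, and our separation argument yields only a finitely additive law. Moreover, a random measure can satisfy each of uncountably many constraints almost surely and yet never belong to $\Pcal$: take $\Phi=\{\bm1_{\{x\}}\colon x\in[0,1]\}$ and a Dirac mass at a uniform point. We avoid these difficulties by conditioning only on events of positive probability, and by showing that this preserves a bound on the density.

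\paragraph{Paper outline.}
Section~\ref{S_main} contains the main result, Theorem~\ref{T_main}. The next two sections sharpen its conclusion for smaller constraint sets. Section~\ref{S_finite} gives a description without closure when $\Phi$ is finite (Theorem~\ref{T_finite}), and Section~\ref{S_countable} gives one by pointwise limits when $\Phi$ is countable (Theorem~\ref{T_countable}). Section~\ref{S_convex} treats arbitrary convex hypotheses (Theorem~\ref{T_convex}). Section~\ref{S_relaxed} shows that countably many relaxed constraints reduce to ordinary ones, whereas for uncountably many the verbatim extension of the theorem of \citet{LRR} is false. Section~\ref{S_summary} lists open problems, and Appendix~\ref{S_app} states the classical results that we use.

\paragraph{Notation.}
The set of probability measures on $\Xcal$ is $\Mcal_1$, and $\cone(\Phi)$ is the set of finite conic combinations of elements of $\Phi$. A measurable set is \emph{negligible} if it is null under every element of $\Pcal$. A \emph{finitely supported} distribution is a convex combination of Dirac masses. With $(N)_n=N(N-1)\cdots(N-n+1)$, we set
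\[
U_Nf(x)=\frac1{(N)_n}\sum_{j_1,\ldots,j_n\text{ distinct}}f(x_{j_1},\ldots,x_{j_n}),\qquad \hat\mu_x=\frac1N\sum_{j=1}^N\delta_{x_j},\qquad x\in\Xcal^N.
\]
For a function $e$ on $\Xcal$ we write $e^{\otimes N}(x)=e(x_1)\cdots e(x_N)$. The supremum norm is $\|\cdot\|$. We often use that a fraction at most $k^2/(2N)$ of the tuples in $\{1,\ldots,N\}^k$ have a repeated entry.

\section{Samples from hypotheses generated by constraints}\label{S_main}

\begin{definition}\label{D_hyp}
Let $\Phi$ be a nonempty set of real-valued measurable functions on $\Xcal$, and let $\Psi\subset\Phi$ be a set of \emph{relaxed} constraints. The hypothesis $\Pcal$ generated by $(\Phi,\Psi)$ consists of all $\mu\in\Mcal_1$ such that
\[
\int g^+d\mu<\infty\ \text{ and }\int g\,d\mu\le0\ \text{ for all }g\in\Phi,\qquad \int g\,d\mu>-\infty\ \text{ for all }g\in\Phi\setminus\Psi.
\]
\end{definition}

The choice $\Psi=\emptyset$ gives the hypothesis of \citet[Definition~2.1]{LRR}, and $\Psi=\Phi$ gives their relaxed hypothesis. In all cases $\Pcal$ is convex.

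\begin{definition}
For $N\ge n$, let $\Ccal_{n,N}$ be the set of measurable $f\colon\Xcal^n\to\R$ that satisfy \eqref{eq_cert} for some $d\in\N$, some $g_1,\ldots,g_d\in\Phi$, and some bounded measurable $\pi_1,\ldots,\pi_d\colon\Xcal^{N-1}\to[0,\infty)$. The elements of $\Ccal_n=\bigcup_{N\ge n}\Ccal_{n,N}$ are called \emph{certified}.
\end{definition}

When $N=1$ the $\pi_i$ are constants, so $\Ccal_{1,1}=\{f\colon f\le g\text{ for some }g\in\cone(\Phi)\}$.

We next specify the sense in which limits are taken. If $\mu\in\Mcal_1$ integrates $g^+$ for all $g\in\Phi$, put $S(\mu)=\{g\in\Phi\colon\int g\,d\mu=-\infty\}$. Let $\Rcal$ be the set of all such $\mu$ for which
\[
S(\mu)=\emptyset,\quad\text{or}\quad S(\mu)\subset S(\nu)\text{ for some }\nu\in\Pcal.
\]
Clearly $\Pcal\subset\Rcal$. If $\Psi=\emptyset$, then $\Rcal$ is just the set of distributions that integrate every constraint. Let $\Lcal_n$ be the space of real-valued measurable functions on $\Xcal^n$ that are $\mu\on$-integrable for all $\mu\in\Pcal$. We denote by $\overline\Ccal_n$ the set of $f\in\Lcal_n$ such that
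\begin{equation}\label{eq_closure}
\inf_{f'\in\Ccal_n}\int|f-f'|\,d\mu\on=0\quad\text{for every }\mu\in\Rcal\text{ with }\int|f|\,d\mu\on<\infty.
\end{equation}

\begin{theorem}\label{T_main}
Let $\Xcal$, $\Phi$, $\Psi$, and $n$ be arbitrary.
\begin{enumerate}
\item\label{main1} For $f\in\Lcal_n$, we have $\int f\,d\mu\on\le0$ for all $\mu\in\Pcal$ if and only if $f\in\overline\Ccal_n$.
\item\label{main2} A measurable $h\colon\Xcal^n\to[0,\infty]$ belongs to $\Ecal_n$ if and only if $(h\wedge k)-1\in\overline\Ccal_n$ for all $k\in\N$.
\item\label{main3} For $n=1$, both statements remain true if $\Ccal_1$ is replaced by $\Ccal_{1,1}$ in \eqref{eq_closure}.
\end{enumerate}
\end{theorem}

The proof needs a substitute for de Finetti's theorem. A \emph{cylinder function} is a measurable real function on $\Xcal^\N$ that depends on finitely many coordinates. An \emph{exchangeable mean} is a positive linear functional $\Theta$ on the bounded cylinder functions that satisfies $\Theta(1)=1$ and is invariant under finite permutations of the coordinates. It need not be countably additive. For $m\in\N$ and measurable $D\subset\Xcal^m$, we view $\bm1_D$ as a function of $x_1,\ldots,x_m$ and set $p_D=\Theta(\bm1_D)$. If $p_D>0$ we define
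\[
\nu_D(A)=\Theta\big(\bm1_D\,\bm1_A(x_{m+1})\big)/p_D,\qquad A\subset\Xcal\text{ measurable}.
\]

\begin{lemma}\label{L_definetti}
Let $\Theta$ be an exchangeable mean. Suppose that on functions of the first $n$ coordinates it is given by a probability measure $\theta\le K\mu\on$, where $\mu\in\Mcal_1$ and $K<\infty$. Then each $\nu_D$ is a probability measure with $\nu_D\le(K/p_D)\mu$, and every $\mu\on$-integrable $f$ satisfies
\[
\int f\,d\theta\le\sup\left\{\int f\,d\nu_D\on\colon m\in\N,\ D\subset\Xcal^m,\ p_D>0\right\}.
\]
\end{lemma}

\begin{proof}
We have $p_D\nu_D(A)\le\Theta(\bm1_A(x_{m+1}))=\theta(A\times\Xcal^{n-1})\le K\mu(A)$. In particular, the finitely additive set function $\nu_D$ is countably additive.

We record two consequences of exchangeability. First, let $u_1,\ldots,u_k$ be bounded measurable functions on $\Xcal$, and let $Y_l$ be the average of $u_l(x_j)$ over a fixed set of $L$ indices $j$. Expanding the product gives
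\begin{equation}\label{eq_moments}
\big|\Theta(Y_1\cdots Y_k)-\Theta\big(u_1(x_1)\cdots u_k(x_k)\big)\big|\le\frac{k^2}{L}\|u_1\|\cdots\|u_k\|.
\end{equation}
Second, let $D\subset\Xcal^m$ have $p_D>0$, and let $Y$ be the average of $\bm1_B(x_j)$ over $m<j\le m+L$. Then $\Theta(\bm1_DY)=p_D\nu_D(B)$. Bounding a differentiable convex function $c$ on $[0,1]$ below by its tangent at $\nu_D(B)$, we get
\begin{equation}\label{eq_jensen}
p_D\,c(\nu_D(B))\le\Theta(\bm1_D\,c(Y)).
\end{equation}

Fix $\varepsilon>0$. Choose a finite measurable partition $(A_i)$ of $\Xcal$ and a function $f_0$, constant on each cell $A_{i_1}\times\cdots\times A_{i_n}$, with $\int|f-f_0|\,d\mu\on<\varepsilon$. For $m\in\N$ define the probability measure
\[
\theta_m=\sum_Dp_D\,\nu_D\on,
\]
where $D$ runs over the cells $A_{i_1}\times\cdots\times A_{i_m}$ with $p_D>0$.

We first show that $\theta_m$ inherits the density bound of $\theta$. Apply \eqref{eq_jensen} with $c(y)=y^n$, sum over $D$, and let $L\to\infty$ using \eqref{eq_moments}. For every measurable $B\subset\Xcal$ this yields
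\[
\sum_Dp_D\,\nu_D(B)^n\le\theta(B^n)\le K\mu(B)^n.
\]
By H\"older's inequality, $\theta_m(B_1\times\cdots\times B_n)\le K\mu(B_1)\cdots\mu(B_n)$ for all measurable rectangles. The inequality extends to finite disjoint unions of rectangles, and then to all measurable sets by the monotone class theorem. Thus $\theta_m\le K\mu\on$.

Next we show that $\theta_m\to\theta$ on each cell. Let $Z_i$ and $Z_i'$ be the averages of $\bm1_{A_i}(x_j)$ over $j\le m$ and over $m<j\le2m$, respectively. On a cell $D\subset\Xcal^m$, the function $Z_i$ takes a constant value $z_{D,i}$. By \eqref{eq_jensen} and exchangeability,
\[
\sum_Dp_D\big(\nu_D(A_i)-z_{D,i}\big)^2\le\Theta\big((Z_i'-Z_i)^2\big)=\frac2m\,\Theta\big(\bm1_{A_i}(x_1)(1-\bm1_{A_i}(x_2))\big)\le\frac2m.
\]
Hence $\theta_m(A_{i_1}\times\cdots\times A_{i_n})$ is within $n\sqrt{2/m}$ of $\sum_Dp_Dz_{D,i_1}\cdots z_{D,i_n}=\Theta(Z_{i_1}\cdots Z_{i_n})$. By \eqref{eq_moments}, the latter is within $n^2/m$ of $\theta(A_{i_1}\times\cdots\times A_{i_n})$.

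Combining the two facts,
\[
\int f\,d\theta\le K\varepsilon+\lim_{m\to\infty}\int f_0\,d\theta_m\le2K\varepsilon+\sup_m\int f\,d\theta_m.
\]
Each $\theta_m$ is a convex combination of measures $\nu_D\on$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_main}]
\ref{main1}: Let $\mu\in\Pcal$. Under $\mu^{\otimes N}$, each term $\pi_i(x_{-j})g_i(x_j)$ has an integrable positive part and, by independence, an integral in $[-\infty,0]$. Hence $\int f'd\mu\on=\int U_Nf'\,d\mu^{\otimes N}\le0$ for every $\mu\on$-integrable $f'\in\Ccal_{n,N}$. Since $\Pcal\subset\Rcal$, it follows that $\int f\,d\mu\on\le0$ for all $f\in\overline\Ccal_n$.

Conversely, let $f\in\Lcal_n$ satisfy $\int f\,d\nu\on\le0$ for all $\nu\in\Pcal$. Fix $\mu\in\Rcal$ with $\int|f|\,d\mu\on<\infty$, and let $\Phi_\mu=\Phi\setminus S(\mu)$ be the set of $\mu$-integrable constraints. We claim that for $\nu\in\Mcal_1$,
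\begin{equation}\label{eq_claim}
\nu\le c\mu\text{ for some }c<\infty\ \text{ and }\int g\,d\nu\le0\text{ for all }g\in\Phi_\mu\quad\Longrightarrow\quad\int f\,d\nu\on\le0.
\end{equation}
If $S(\mu)=\emptyset$, this holds because $\nu\in\Pcal$. Otherwise pick $\nu_0\in\Pcal$ with $S(\mu)\subset S(\nu_0)\subset\Psi$, and let $\nu^t=(1-t)\nu+t\nu_0$ for $t\in(0,1)$. Under $\nu^t$, the constraints in $\Phi_\mu$ are integrable with nonpositive mean, while those in $S(\mu)$ have an integrable positive part and mean $-\infty$. Thus $\nu^t\in\Pcal$. In particular, $f$ is integrable under every product of $n$ factors chosen from $\{\nu,\nu_0\}$. So $\int f\,d(\nu^t)\on$ is a polynomial in $t$ that is nonpositive on $(0,1)$, and letting $t\to0$ proves \eqref{eq_claim}.

Let $V$ be the space of cylinder functions $F$ such that $|F|\le w(x_1)+\cdots+w(x_N)$ for some $N$ and some $\mu$-integrable $w\colon\Xcal\to[0,\infty)$. Let $V_n$ be the subspace of functions of the first $n$ coordinates; these are $\mu\on$-integrable. Let $\Dcal\subset V$ be the convex cone generated by
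\begin{enumerate}[label=(\alph*)]
\item the nonpositive elements of $V$;
\item the functions $F-F\circ\sigma$, where $F\in V$ and $\sigma$ is a finite permutation of the coordinates;
\item the functions $\bm1_D\,g(x_{m+1})$, where $m\in\N$, $D\subset\Xcal^m$ is measurable, and $g\in\Phi_\mu$.
\end{enumerate}
Then $\Dcal\cap V_n\subset\Ccal_n$. Indeed, write $f'\in\Dcal\cap V_n$ as a conic combination of generators, take $N\ge n$ so large that only the first $N$ coordinates are involved, and average over all permutations of these. This turns $f'$ into $U_Nf'$. Terms of type (a) stay nonpositive, terms of type (b) vanish, and a term of type (c) becomes $N^{-1}\sum_j(U_{N-1}\bm1_D)(x_{-j})\,g(x_j)$.

Suppose for contradiction that $f$ is not in the $L^1(\mu\on)$-closure of $\Dcal\cap V_n$. By the Hahn--Banach theorem there is a signed measure $\theta$, with bounded density with respect to $\mu\on$, such that
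\[
\int f\,d\theta>0\quad\text{and}\quad\int f'd\theta\le0\text{ for all }f'\in\Dcal\cap V_n.
\]
By (a), $\theta$ is nonnegative. After scaling, it is a probability measure with $\theta\le K\mu\on$ for some $K$.

If $|F|\le\sum_{j\le N}w(x_j)$, then
\[
F-Nw(x_1)=\Big(F-\sum_{j\le N}w(x_j)\Big)+\sum_{j\le N}\big(w(x_j)-w(x_1)\big)\in\Dcal.
\]
Hence $V=V_n+\Dcal$. By Theorem~\ref{T_riesz}, integration against $\theta$ extends from $V_n$ to a linear functional $\Theta$ on $V$ that is nonpositive on $\Dcal$. By (a) it is positive, and by (b), applied to $F$ and $-F$, it is permutation invariant. Lemma~\ref{L_definetti} therefore applies to its restriction to bounded functions.

Let $D\subset\Xcal^m$ have $p_D>0$. The identity $p_D\int u\,d\nu_D=\Theta(\bm1_D\,u(x_{m+1}))$ holds for simple $u$. For $\mu$-integrable $u$, both sides are linear in $u$ and bounded in absolute value by $K\int|u|\,d\mu$, so the identity holds for all such $u$. By (c) we get $\int g\,d\nu_D\le0$ for every $g\in\Phi_\mu$, and \eqref{eq_claim} gives $\int f\,d\nu_D\on\le0$. Lemma~\ref{L_definetti} now yields $\int f\,d\theta\le0$, a contradiction.

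\ref{main2}: By monotone convergence, $h\in\Ecal_n$ if and only if $h\wedge k\in\Ecal_n$ for all $k$. Apply \ref{main1}.

\ref{main3}: Let $n=1$, and let $f$ and $\mu$ be as in the converse part of \ref{main1}. Suppose $f$ is not in the $L^1(\mu)$-closure of the cone of $\mu$-integrable functions dominated by an element of $\cone(\Phi_\mu)$, where $\cone(\emptyset)=\{0\}$. Separation gives $\theta\in\Mcal_1$ with $\theta\le K\mu$, $\int g\,d\theta\le0$ for all $g\in\Phi_\mu$, and $\int f\,d\theta>0$. This contradicts \eqref{eq_claim}.
\end{proof}

\begin{remark}
The case $n=1$, $\Psi=\emptyset$ implies the nontrivial direction of Theorem~2.2 of \citet{LRR}. Their weak topology on $\Lcal_1$ is induced by the finite signed measures whose total variation integrates all of $\Lcal_1$. Given finitely many such measures, not all zero, let $\mu$ be the normalized sum of their total variations. Then $\mu\in\Rcal$. If $f\in\Lcal_1$ has nonpositive mean under $\Pcal$, part~\ref{main3} gives $g\in\cone(\Phi)$ with $\int(f-g)^+d\mu$ arbitrarily small. So every weak neighborhood of $f$ contains a function $f\wedge g$, which belongs to their cone. Note also that when $\Psi=\emptyset$, the criterion in \ref{main2} is expressed through $\Phi$ alone. It does not require knowing the negligible sets or the space $\Lcal_n$.
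\end{remark}

\begin{example}\label{ex_var}
Let $\Xcal=\R$, $\Phi=\{x^2-1\}$, and $h(x_1,x_2)=(x_1-x_2)^2/2$. Since $\delta_1,\delta_{-1}\in\Pcal$, every mixture of products of elements of $\Ecal_1$ is at most one at $(1,-1)$, where $h=2$. On the other hand, with $\bar x$ the sample mean,
\[
U_Nh(x)=\frac N{N-1}\bigg(\frac1N\sum_{j=1}^Nx_j^2-\bar x^2\bigg).
\]
Thus $(1-1/N)h-1\in\Ccal_{2,N}$ with $\pi_1=1$, and $h\in\Ecal_2$. Neither the closure nor the union over $N$ can be dropped here. Every $f\in\Ccal_{2,N}$ has $U_Nf\le0$ on $\{-1,1\}^N$, whereas $U_N(h-1)\ge1/N$ at points of this set with $|\bar x|\le1/N$. So for $\mu=(\delta_1+\delta_{-1})/2$, the function $h-1$ has positive $L^1(\mu^{\otimes2})$-distance from each $\Ccal_{2,N}$.
\end{example}

\begin{remark}
A computationally simple description of $\Ecal_n$ should not be expected. If $\Xcal$ is finite and $\Phi=\{0\}$, a symmetric $h\ge0$ lies in $\Ecal_2$ exactly when the matrix $(1-h(x,y))_{x,y}$ is copositive. Deciding copositivity is co-NP-complete \citep{MK}.
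\end{remark}

\section{Finitely many constraints}\label{S_finite}

Let $\Phi=\{g_1,\ldots,g_d\}$, let $\Psi$ be arbitrary, and assume $\Pcal\ne\emptyset$. Write $g=(g_1,\ldots,g_d)$. We use two results of \citet{LRR}. Their Theorem~9.2 says that $\Ecal_1$ is the same for $\Psi=\emptyset$ and $\Psi=\Phi$. Hence neither $\Ecal_1$ nor the negligible sets depend on $\Psi$. Their Theorem~3.1 says that every element of $\Ecal_1$ is dominated, outside a negligible set, by $1+\pi\cdot g$ for some $\pi\in\R^d_+$.

Let $\Xcal_0$ be the set of points that receive positive weight in some finitely supported element of $\Pcal$. This is a version of the effective domain of \citet{C26}. Let $\Kcal$ be the set of nonnegative functions on $\Xcal_0$ of the form $1+\pi\cdot g$ with $\pi\in\R^d_+$. By Lemma~\ref{L_domain} below, $\Xcal_0$ carries every element of $\Pcal$, and $\Kcal$ is a compact convex set of dimension at most $d$. Let $\rho$ be the uniform distribution on $\Kcal$ within its affine hull, and define
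\[
W_N(x)=\int_\Kcal e^{\otimes N}(x)\,\rho(de),\qquad x\in\Xcal_0^N.
\]
This is the universal portfolio of \citet{Cover}. For $N\ge n$ and $B\ge1$, put
\begin{gather*}
r_N=d\big(1+\log(1+N/d)\big),\qquad\delta=\sqrt{Bn\,r_N/N},\\
\gamma_{N,B}=\frac{N^n}{(N)_n}(1+\delta)^2,\qquad\lambda_{N,B}=\frac{\delta}{(1+\delta)\,r_N}\in(0,1).
\end{gather*}

\begin{theorem}\label{T_finite}
A measurable $h\colon\Xcal^n\to[0,\infty]$ belongs to $\Ecal_n$ if and only if, for all $N\ge n$ and $B\ge1$,
\begin{equation}\label{eq_finite}
U_N(h\wedge B)\le\gamma_{N,B}\big(1-\lambda_{N,B}+\lambda_{N,B}W_N\big)\quad\text{on }\Xcal_0^N.
\end{equation}
\end{theorem}

The right-hand side does not depend on $h$, and the constants depend on $\Xcal$ and $\Phi$ only through $d$. Taking $B=\sqrt N$, we see that every $h\in\Ecal_n$ is the pointwise limit of the nonnegative functions $(h\wedge B)/\gamma_{N,B}$, whose U-statistics are dominated by mixtures of product e-variables. We prepare the proof with two lemmas.

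\begin{lemma}\label{L_domain}
The set $\Xcal_0$ is measurable, and a measurable set is negligible if and only if it is disjoint from $\Xcal_0$. The set $\Kcal$ is convex and compact, contains the constant $1$, and has dimension at most $d$.
\end{lemma}

\begin{proof}
Let $G=\cone(g(\Xcal))+\R^d_+$. Then $x\in\Xcal_0$ if and only if $-g(x)\in G$. Since always $g(x)\in G$, the set $\Xcal_0$ is the preimage under $g$ of the linear subspace $G\cap(-G)$, and so is measurable. A measurable set that meets $\Xcal_0$ is clearly not negligible. To see that $A=\Xcal\setminus\Xcal_0$ is negligible, we may take $\Psi=\emptyset$. If $\mu(A)>0$ for some $\mu\in\Pcal$, then Theorem~\ref{T_richter}, applied to $g_1,\ldots,g_d,\bm1_A$, gives a finitely supported element of $\Pcal$ that charges $A$. This is impossible.

The set $\Kcal$ is convex, contains $1$, and lies in an affine space of functions of dimension at most $d$. It is closed because finitely generated cones are closed. If a finitely supported element of $\Pcal$ gives weight $c>0$ to $x$, then $e(x)\le1/c$ for all $e\in\Kcal$. So $\Kcal$ is pointwise bounded, which in finite dimensions means bounded.
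\end{proof}

\begin{lemma}\label{L_subprob}
Let $q$ be a finite nonnegative combination of Dirac masses at points of $\Xcal_0$, with $\int e\,dq\le1$ for all $e\in\Kcal$. Then $\int h\,dq\on\le1$ for all bounded $h\in\Ecal_n$.
\end{lemma}

\begin{proof}
The function $h$ is $\Acal\on$-measurable for some countably generated sub-$\sigma$-algebra $\Acal$, and is thus constant on products of atoms of $\Acal$. Let $A_1,\ldots,A_k$ be the atoms charged by $q$. It suffices to show that the vector $(q(A_i))_{i\le k}$ lies in the closure of the convex set
\[
T=\{y\in\R^k\colon\text{there is }\mu\in\Pcal\text{ with }y_i\le\mu(A_i)\text{ for all }i\}.
\]
If not, separation and scaling give $u\in\R^k_+$ with $\sup_{y\in T}u\cdot y\le1<\sum_iu_iq(A_i)$. Then $\sum_iu_i\bm1_{A_i}\in\Ecal_1$. By Theorem~3.1 of \citet{LRR} and Lemma~\ref{L_domain}, this function is dominated everywhere on $\Xcal_0$ by some $e\in\Kcal$. Hence $\int e\,dq>1$, a contradiction.
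\end{proof}

The next proof uses two known devices. The first is the volume argument of \citet{BK} for the regret of a universal portfolio; \citet{AKJ} use such a bound for moment constraints. The second is the reverse information projection \citep{LRRnum}, here of the empirical measure, as in the duality of \citet{HT}.

\begin{proof}[Proof of Theorem~\ref{T_finite}]
If \eqref{eq_finite} holds, integrating against $\mu^{\otimes N}$ gives $\int(h\wedge B)\,d\mu\on\le\gamma_{N,B}$ for $\mu\in\Pcal$. Let $N\to\infty$ and then $B\to\infty$ to see that $h\in\Ecal_n$.

Conversely, let $h\in\Ecal_n$. We may assume $h\le B$. Fix $x\in\Xcal_0^N$ and let $e_*$ maximize $e^{\otimes N}(x)$ over $e\in\Kcal$. The maximum is at least one, so $e_*(x_j)>0$ for all $j$. With $t=d/(N+d)$, the set $(1-t)e_*+t\Kcal$ has $\rho$-measure at least $t^d$, and its elements dominate $(1-t)e_*$. Since $(1-t)^Nt^d\ge\exp(-r_N)$, we obtain
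\begin{equation}\label{eq_regret}
0\le\sum_{j=1}^N\log e_*(x_j)\le\log W_N(x)+r_N.
\end{equation}

Let $q=N^{-1}\sum_j\delta_{x_j}/e_*(x_j)$. Differentiating $\sum_j\log e(x_j)$ at $e_*$ along segments in $\Kcal$ shows that $\int e\,dq\le1$ for all $e\in\Kcal$. In particular $q$ has mass at most one, and $\int h\,dq\on\le1$ by Lemma~\ref{L_subprob}. The measure $\hat\mu_x\on$ has density $R=e_*\on$ with respect to $q\on$. From the elementary inequality $(\sqrt R-1)^2\le R\log R-R+1$ and \eqref{eq_regret},
\[
\int(\sqrt R-1)^2dq\on\le\frac nN\sum_{j=1}^N\log e_*(x_j)\le\frac{n\,r_N}{N}s^2,\qquad\text{where }s=\Big(1+\frac{\log W_N(x)}{r_N}\Big)^{1/2}.
\]
The triangle inequality in $L^2(h\,dq\on)$ now gives
\[
\Big(\int h\,d\hat\mu_x\on\Big)^{1/2}\le\Big(\int h\,dq\on\Big)^{1/2}+\Big(\int h\,(\sqrt R-1)^2dq\on\Big)^{1/2}\le1+\delta s.
\]
Moreover, $(1+\delta s)^2\le(1+\delta)(1+\delta s^2)$ and $s^2\le1+(W_N(x)-1)/r_N$. Therefore
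\[
\int h\,d\hat\mu_x\on\le(1+\delta)^2\big(1-\lambda_{N,B}+\lambda_{N,B}W_N(x)\big).
\]
Finally, $(N)_n\,U_Nh(x)\le N^n\int h\,d\hat\mu_x\on$ because $h\ge0$.
\end{proof}

The theorem also shows that a test designed for the i.i.d.\ hypothesis remains nearly valid under conditional constraints, once it is applied to a random subsample.

\begin{corollary}\label{C_tests}
Let $\varphi\colon\Xcal^n\to[0,1]$ satisfy $\int\varphi\,d\mu\on\le\alpha$ for all $\mu\in\Pcal$, where $\alpha\in(0,1)$. Let $X_1,\ldots,X_N$, with $N\ge n$, be random elements of $\Xcal$ such that each $g_i(X_t)$ is integrable and $\E[g_i(X_t)\mid X_1,\ldots,X_{t-1}]\le0$. Then
\[
\E[U_N\varphi(X_1,\ldots,X_N)]\le\frac{N^n}{(N)_n}\Big(\sqrt\alpha+\sqrt{n\,r_N/N}\Big)^2.
\]
\end{corollary}

\begin{proof}
The law of each $X_t$ lies in $\Pcal$, so $X_t\in\Xcal_0$ almost surely. For $e\in\Kcal$ the products $e(X_1)\cdots e(X_t)$ form a nonnegative supermartingale, whence $\E[W_N]\le1$. Apply \eqref{eq_finite} with $h=\varphi/\alpha$ and $B=1/\alpha$.
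\end{proof}

For exchangeable $X_1,\ldots,X_N$ the left-hand side is $\E[\varphi(X_1,\ldots,X_n)]$. The corollary is then a constrained counterpart of the finite de Finetti theorem of \citet{DiF}.

\begin{example}
We have $\gamma_{N,B}=1+O(\sqrt{\log N/N})$ for fixed $n$, $d$, and $B$. For a majorant that does not depend on $h$, this rate is optimal up to the logarithm. Take $\Xcal=\{-1,1\}$ and $\Phi=\{x,-x\}$, so that $1\pm x_1\in\Ecal_n$. If $W\in\Ecal_N$ and $\gamma W$ dominates the U-statistics of both functions, then $\gamma W\ge1+|\bar x|$. Under the null, $\E[\bar x^2]=1/N$ and $\E[\bar x^4]\le3/N^2$. H\"older's inequality gives $\gamma\ge1+\E|\bar x|\ge1+(3N)^{-1/2}$.
\end{example}

\section{Countably many constraints}\label{S_countable}

Now let $\Xcal$ be a standard Borel space, $\Phi=\{g_1,g_2,\ldots\}$, and $\Psi=\emptyset$. Relaxed constraints are reduced to this case by Theorem~\ref{T_reduction}. Put $w_d=1+|g_1|+\cdots+|g_d|$, and let $\Wcal_n$ be the space of measurable $f$ on $\Xcal^n$ with $|f|\le c\sum_{j\le n}w_d(x_j)$ for some $c$ and $d$. Let $\Scal_n$ be the smallest subset of $\Wcal_n$ that contains $\Ccal_n\cap\Wcal_n$ and satisfies
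\[
f_k\in\Scal_n,\quad f_k\uparrow f\text{ pointwise},\quad f\in\Wcal_n\quad\Longrightarrow\quad f\in\Scal_n.
\]
No measures appear in this definition.

\begin{theorem}\label{T_countable}
A measurable $h\colon\Xcal^n\to[0,\infty]$ belongs to $\Ecal_n$ if and only if $(h\wedge k)-1\in\Scal_n$ for all $k\in\N$. For $n=1$ this remains true if $\Scal_1$ is generated from $\Ccal_{1,1}$ in place of $\Ccal_1$.
\end{theorem}

That stability under increasing limits leads to countably additive dual measures is known for convex functionals on bounded continuous functions \citep{Delbaen,Nendel}; see also \citet{BaK}. We use the same principle. The additional point here is that the dual measure must be a product, and this is what the following lemma provides.

\begin{lemma}\label{L_approx}
Let $F=f-p(x_1)\in\Wcal_n\setminus\Scal_n$, where $f$ is bounded and $p\ge0$. For all $d\in\N$ and $\eta>0$ there is a finitely supported $\nu\in\Mcal_1$ with $\int F\,d\nu\on>-\eta$ and $\int g_i\,d\nu\le\eta$ for $i\le d$.
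\end{lemma}

\begin{proof}
Suppose there is no such $\nu$. Let $\chi(y)=1\wedge(y^+/\eta)$ and $\kappa=1+\|f\|/\eta$. For $x\in\Xcal^N$ write $\bar g_i=\int g_i\,d\hat\mu_x$. Either $\int F\,d\hat\mu_x\on\le-\eta$, or $\bar g_i>\eta$ for some $i\le d$. In both cases,
\[
U_NF(x)-\frac{n^2\|f\|}{N}\le\int F\,d\hat\mu_x\on\le-\eta+\kappa\sum_{i\le d}\chi(\bar g_i)\,\bar g_i.
\]
Define $\pi_i(x_{-j})=\kappa\chi\big(N^{-1}\sum_{l\ne j}g_i(x_l)\big)$. Since $\chi$ is $[0,1]$-valued and $(1/\eta)$-Lipschitz, for every $k$ we have
\[
\kappa\chi(\bar g_i)\,g_i(x_j)\le\pi_i(x_{-j})\,g_i(x_j)+\frac{\kappa k^2}{N\eta}+\kappa|g_i(x_j)|\bm1_{\{|g_i(x_j)|>k\}}.
\]
Average over $j$ and sum over $i$. It follows that
\[
F-\kappa\sum_{i\le d}|g_i(x_1)|\bm1_{\{|g_i(x_1)|>k\}}
\]
belongs to $\Ccal_{n,N}\cap\Wcal_n$ as soon as $n^2\|f\|/N+d\kappa k^2/(N\eta)\le\eta$. These functions increase to $F$ as $k\to\infty$, so $F\in\Scal_n$, a contradiction.

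For $n=1$ we even get $F\in\Ccal_{1,1}$. Indeed, the convex hull of the range of $(F,g_1,\ldots,g_d)$ is disjoint from $(-\eta,\infty)\times(-\infty,\eta)^d$. Separation gives a nonzero $(a,\pi)\in\R_+\times\R^d_+$ with $aF-\sum_i\pi_ig_i\le-\eta(a+\sum_i\pi_i)$. If $a>0$, divide by $a$. If $a=0$, then $\sum_i\pi_ig_i$ is bounded below by a positive constant, and a multiple of it dominates $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_countable}]
We have $\Wcal_n\subset\Lcal_n$. By monotone convergence, every element of $\Scal_n$ therefore has nonpositive mean under the null. It remains to show that if $f$ is bounded and measurable and $f\notin\Scal_n$, then $\int f\,d\nu\on>0$ for some $\nu\in\Pcal$.

By Theorem~\ref{T_polish}, there is a Polish topology on $\Xcal$ that generates its $\sigma$-algebra and makes every $g_i$ continuous. By the same theorem, the product topology on $\Xcal^n$ has a Polish refinement $\tau$, with the same Borel sets, that makes $f$ continuous. Fix a complete metric for $\tau$ and a dense sequence. Let $O_{l,k}$ be the union of the open balls of radius $1/l$ around its first $k$ points.

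Since $f-1/k\uparrow f$, there is $\varepsilon>0$ with $F_0=f-\varepsilon\notin\Scal_n$. Given $F_{l-1}\notin\Scal_n$, the functions
\[
F_{l-1}-l\,\bm1_{\Xcal^n\setminus O_{l,k}}-l\,w_l(x_1)\bm1_{\{w_l(x_1)>k\}}
\]
belong to $\Wcal_n$ and increase to $F_{l-1}$ as $k\to\infty$. Hence one of them, say for $k=k_l$, lies outside $\Scal_n$. Call it $F_l$. Apply Lemma~\ref{L_approx} to $F_m$ with $d=m$ and $\eta=1/m$ to obtain $\nu_m$. Then $\int f\,d\nu_m\on>\varepsilon-1/m$, and for $l\le m$,
\[
\nu_m\on(\Xcal^n\setminus O_{l,k_l})\le\frac{\|f\|+1}{l},\qquad\int w_l\bm1_{\{w_l>k_l\}}\,d\nu_m\le\frac{\|f\|+1}{l}.
\]
The measures with $m<l$ are finitely supported. So by the first bound and Theorem~\ref{T_prokhorov}, a subsequence of $(\nu_m\on)$ converges weakly in $\tau$ to a probability measure $\theta$. Along this subsequence, $\nu_m$ converges weakly to the first marginal $\nu$ of $\theta$, and hence $\nu_m\on\to\nu\on$ weakly in the product topology. As $\tau$ is finer, $\theta=\nu\on$. By the second bound, each $g_i$ is uniformly integrable with respect to $(\nu_m)$. Thus $g_i$ is $\nu$-integrable with $\int g_i\,d\nu\le0$, and $\nu\in\Pcal$. Finally, $\int f\,d\nu\on\ge\varepsilon$ because $f$ is bounded and $\tau$-continuous.
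\end{proof}

\begin{example}
Countability is needed, already for $n=1$. Let $\Xcal=[0,1]\cup\{2\}$, and let $\Phi$ consist of the functions $\bm1_C-\bm1_{\{2\}}$ with $C\subset[0,1]$ compact and Lebesgue null. Evaluating \eqref{eq_cert} at $(y,\ldots,y)$ shows that every $f\in\Ccal_1$ is nonpositive on $[0,1]$ outside a meager set. This property survives increasing limits of sequences. But if $G\subset[0,1]$ is a comeager Borel set of Lebesgue measure zero, then $1+\bm1_G-\bm1_{\{2\}}\in\Ecal_1$ by inner regularity.
\end{example}

\section{Convex hypotheses}\label{S_convex}

In this section $\Xcal$ is arbitrary and $\Pcal\subset\Mcal_1$ is any nonempty convex set. Let $\Ccal_n^\times$ be the set of bounded measurable $f$ on $\Xcal^n$ such that
\[
U_Nf\le c\,(W-1)\quad\text{on }\Xcal^N
\]
for some $N\ge n$, some $c\ge0$, and some convex combination $W$ of products $e_1(x_1)\cdots e_N(x_N)$ of bounded elements of $\Ecal_1$.

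\begin{theorem}\label{T_convex}
A measurable $h\colon\Xcal^n\to[0,\infty]$ belongs to $\Ecal_n$ if and only if $(h\wedge k)-1$ lies in the $L^1(\mu\on)$-closure of $\Ccal_n^\times$ for all $k\in\N$ and all $\mu\in\Mcal_1$. In particular, $\Ecal_1$ determines $\Ecal_n$.
\end{theorem}

Convexity cannot be omitted: the set $\{\delta_0,\delta_1\}$ and its convex hull have the same $\Ecal_1$ but not the same $\Ecal_2$. It enters through the following lemma.

\begin{lemma}\label{L_convex}
Let $\nu\in\Mcal_1$ satisfy $\int e\,d\nu\le1$ for all bounded $e\in\Ecal_1$. Then $\int f\,d\nu\on\le\sup_{\mu\in\Pcal}\int f\,d\mu\on$ for every bounded measurable $f$.
\end{lemma}

\begin{proof}
The measure $\nu$ lies in the closure of $\Pcal$ for the weak topology induced by the bounded measurable functions. Otherwise some bounded $u$ satisfies $\sup_{\mu\in\Pcal}\int u\,d\mu<\int u\,d\nu$. Shifting $u$ so that $u\ge1$ and dividing by the supremum would contradict the assumption.

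Fix $\varepsilon>0$. We choose $\mu_1,\mu_2,\ldots\in\Pcal$ such that
\begin{equation}\label{eq_mixed}
\int f\,d(\xi_1\otimes\cdots\otimes\xi_n)>\int f\,d\nu\on-\varepsilon
\end{equation}
whenever the $\xi_l$ are taken from the list $\nu,\mu_1,\mu_2,\ldots$ and each entry $\mu_i$ is used at most once. Suppose $\mu_1,\ldots,\mu_{k-1}$ have been chosen. The requirements on $\mu_k$ are finitely many strict inequalities for integrals of bounded measurable functions. By the induction hypothesis they hold with $\nu$ in place of $\mu_k$, so they hold for some $\mu_k\in\Pcal$. Now $\bar\mu=(\mu_1+\cdots+\mu_k)/k$ belongs to $\Pcal$, and \eqref{eq_mixed} gives $\int f\,d\bar\mu\on\ge\int f\,d\nu\on-\varepsilon-n^2\|f\|/k$. Let $k\to\infty$ and $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_convex}]
The condition is sufficient because $\int W\,d\mu^{\otimes N}\le1$ for $\mu\in\Pcal$. For necessity, let $h\in\Ecal_n$, $f=(h\wedge k)-1$, and $\mu\in\Mcal_1$. We follow the proof of Theorem~\ref{T_main}. Now $V$ is the space of bounded cylinder functions, and the generators (c) of $\Dcal$ are replaced by the functions $e^{\otimes l}-1$, with $l\in\N$ and $e\in\Ecal_1$ bounded. Averaging over permutations shows that $\Dcal\cap V_n\subset\Ccal_n^\times$, and $V=V_n+\Dcal$ since $V_n$ contains the constants.

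Suppose $f$ is not in the $L^1(\mu\on)$-closure of $\Dcal\cap V_n$. Separation and extension give, as before, an exchangeable mean $\Theta$ satisfying the assumptions of Lemma~\ref{L_definetti}, with $\int f\,d\theta>0$ and $\Theta(e^{\otimes l})\le1$ for all such $e$ and $l$. Let $D\subset\Xcal^m$ have $p_D>0$, and let $Y$ be the average of $e(x_j)$ over $m<j\le m+L$. Since $(y-1)^+\le y^l/l$ for $y\ge0$, inequality \eqref{eq_moments} gives
\[
p_D\Big(\int e\,d\nu_D-1\Big)=\Theta\big(\bm1_D(Y-1)\big)\le\frac{\Theta(Y^l)}{l}\le\frac1l+\frac{l\,\|e\|^l}{L}.
\]
Letting $L\to\infty$ and then $l\to\infty$ yields $\int e\,d\nu_D\le1$. By Lemma~\ref{L_convex}, $\int f\,d\nu_D\on\le0$. Lemma~\ref{L_definetti} then gives $\int f\,d\theta\le0$, a contradiction.
\end{proof}

\section{Relaxed constraints}\label{S_relaxed}

We return to Definition~\ref{D_hyp} and look more closely at the effect of $\Psi$. Let $\Psi^*=\bigcup_{\mu\in\Pcal}S(\mu)$. When $\Phi$ is countable, the constraints in $\Psi^*$ affect the e-variables only through the integrability of their positive parts.

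\begin{theorem}\label{T_reduction}
Let $\Phi$ be countable, and let $\Pcal'$ be the hypothesis generated, without relaxation, by $\Phi'=(\Phi\setminus\Psi^*)\cup\{-g^+\colon g\in\Psi^*\}$. Then $\Pcal$ and $\Pcal'$ have the same set $\Ecal_n$ for every $n$.
\end{theorem}

\begin{proof}
Clearly $\Pcal\subset\Pcal'$, with equality if $\Psi^*=\emptyset$. Otherwise pick $\nu_k\in\Pcal$, $k\in\N$, with $\bigcup_kS(\nu_k)=\Psi^*$, and list $\Phi'$ as $g_1',g_2',\ldots$, allowing repetitions. Choose $c_k>0$ with sum one such that $\sum_kc_k\int(|g_1'|+\cdots+|g_k'|)\,d\nu_k<\infty$. Then $\nu_0=\sum_kc_k\nu_k$ integrates every element of $\Phi'$, belongs to $\Pcal$, and has $S(\nu_0)=\Psi^*$. Consequently $(1-t)\mu+t\nu_0\in\Pcal$ for all $\mu\in\Pcal'$ and $t\in(0,1)$. Every $n$-sample e-variable $h$ for $\Pcal$ thus satisfies $(1-t)^n\int h\,d\mu\on\le1$. Let $t\to0$.
\end{proof}

For uncountable $\Phi$ this reduction fails. So does the statement obtained by inserting the relaxed hypothesis into Theorem~2.2 of \citet{LRR}. This is the reason for the condition on $S(\mu)$ in the definition of $\Rcal$.

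\begin{example}
Let $\Xcal$ consist of distinct points $y_k,z_k$, $k\in\N$, and two more points $a,b$. Put $f=\bm1_{\{a\}}-\bm1_{\{b\}}$ and $\mu_0=\sum_k2^{-k}\delta_{y_k}$. Let $\Ucal$ be the set of real functions $u\ge0$ that vanish outside $\{y_1,y_2,\ldots\}$ and have $\int u\,d\mu_0=\infty$. Take
\[
\Phi=\Psi=\{g_k\colon k\in\N\}\cup\{f-u\colon u\in\Ucal\},\qquad g_k=\bm1_{\{y_k\}}-2^{-k}\bm1_{\{z_k,z_{k+1},\ldots\}}.
\]
If $\nu$ satisfies the constraints $g_k$, then $2^k\nu(\{y_k\})\to0$. Choosing $u=\sum_{k\in I}2^k\bm1_{\{y_k\}}\in\Ucal$ with a sufficiently sparse infinite set $I$ makes $\int u\,d\nu$ arbitrarily small. Hence $\Pcal$ consists of those $\nu$ that satisfy the constraints $g_k$ and $\int f\,d\nu\le0$. In particular, $1+f\in\Ecal_1$.

Given $u\in\Ucal$, choose positive numbers $t_k\downarrow0$ with $\sum_kt_k2^{-k}u(y_k)=\infty$. After normalization, the measure
\[
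\sum_kt_k2^{-k}\delta_{y_k}+\sum_k(t_k-t_{k+1})\delta_{z_k}
\]
belongs to $\Pcal$ and gives $u$ an infinite mean. It follows that $\Psi^*=\{f-u\colon u\in\Ucal\}$. So $\delta_a\in\Pcal'$, and $1+f$ is not an e-variable for $\Pcal'$.

It also follows that every $f'\in\Lcal_1$ is $\mu_0$-integrable. If $f'\le g\in\cone(\Phi)$, then $g$ cannot involve any $f-u$, because all constraints are bounded above. Thus $f'(a)\le g(a)=0$, and this inequality is preserved by weak limits. Only the empty set is negligible, since $\Pcal$ also contains $\delta_{z_k}$ and $(\delta_a+\delta_b)/2$. Therefore $f$, which has $f(a)=1$, lies outside the weak closure of the cone used by \citet{LRR}.
\end{example}

\section{Summary and open problems}\label{S_summary}

We have described the e-variables for $n$ i.i.d.\ observations from any hypothesis generated by constraints, relaxed or not. Compared with one observation, the only new operation is the passage to a U-statistic on a longer sample. The general description involves a closure, as it does for $n=1$. Example~\ref{ex_var} shows that for $n=2$ this closure is needed even with a single constraint.

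Several questions remain. The approximating functions $1+f'$ in Theorems~\ref{T_main} and~\ref{T_convex} may take negative values, unlike those in Theorem~\ref{T_finite}. We do not know whether they can be chosen nonnegative in Theorem~\ref{T_convex}. We also do not know whether the logarithm in $\gamma_{N,B}$ can be removed by using another majorant. Finally, our results do not identify the admissible elements of $\Ecal_n$, or the admissible e-processes for an infinite i.i.d.\ sequence.

\appendix

\section{Classical results used in the proofs}\label{S_app}

The first two results can be found in \citet[Chapter~1]{Sch}. The second is also Lemma~9.3 of \citet{LRR}.

\begin{theorem}[M.~Riesz]\label{T_riesz}
Let $V$ be a real vector space, $V_0$ a subspace, and $\Dcal$ a convex cone with $V=V_0+\Dcal$. Every linear functional on $V_0$ that is nonpositive on $\Dcal\cap V_0$ extends to a linear functional on $V$ that is nonpositive on $\Dcal$.
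\end{theorem}

\begin{theorem}[Richter]\label{T_richter}
Given a probability measure on a measurable space and finitely many integrable real functions, some finitely supported distribution gives these functions the same means.
\end{theorem}

For the last two results, see \citet[Theorem~13.11]{Kechris} and \citet[Section~II.6]{Par}.

\begin{theorem}[Change of topology]\label{T_polish}
Given countably many real Borel functions on a Polish space, there is a finer Polish topology with the same Borel sets in which all of them are continuous.
\end{theorem}

\begin{theorem}[Prokhorov]\label{T_prokhorov}
Consider a sequence of probability measures on a complete separable metric space. Suppose that for each $\varepsilon>0$, some finite union of balls of radius $\varepsilon$ has mass at least $1-\varepsilon$ under all of them. Then a subsequence converges weakly to a probability measure.
\end{theorem}

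\end{document}
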